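# How Many Rows Must Be Blended? The Strength of $k$-Row Inequalities for Chance–Constrained Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A joint chance constraint with a finitely distributed nonnegative right-hand side is an intersection of mixing sets, one for each row, that share a $0-1$ knapsack. Zhao, Huang and Zeng obtain cuts for this set by blending inequalities from several rows. We ask how many rows a cut has to combine. Suppose that at most $p$ scenarios can be violated. We prove that the valid inequalities involving at most $k$ rows describe the convex hull up to scaling the continuous variables by $1+O(p/k+\sqrt{p/k})$, for any probabilities and any numbers of rows and scenarios. This order is optimal for $k\le (p/120)^2$. For $k=o(p^{1/3})$, the worst-case factor is asymptotic to $p\,k^k/(k+1)^{k+1}$, which is $p/4$ for one row and $4p/27$ for two. Adding all blending inequalities, on any number of rows, leaves this asymptotic value unchanged.

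## 1 Introduction

Consider the joint chance constraint $\mathbb P\{\mathbf y\ge \mathbf h(\omega)\}\ge 1-\tau$ with $d$ rows and $n$ scenarios. Scenario $i$ has probability $\pi_i$ and demand $h_{ri}\ge0$ in row $r$. Write $[i,j]$ for the integers from $i$ to $j$ when indexing. The usual mixed-integer formulation is

$$\mathcal Q=\Big\{(\mathbf y,\mathbf z)\in\mathbb R^d_+\times\{0,1\}^n:\ \sum_{i=1}^n\pi_iz_i\le\tau,\ \ y_r\ge h_{ri}(1-z_i)\ \ \forall r\in[1,d],\ i\in[1,n]\Big\}.$$

For $R\subseteq[1,d]$, let $\mathcal Q_R$ be the relaxation that keeps the constraints $y_r\ge h_{ri}(1-z_i)$ only for $r\in R$. Throughout, the integer $p\ge1$ bounds the number of violated scenarios, i.e., $\sum_i z_i\le p$ on $\mathcal Q$. With equal probabilities, at most $\lfloor\tau n\rfloor$ scenarios can be violated.

Most polyhedral studies treat a single row [1, 5, 10, 12]. Without the knapsack, single-row inequalities give the convex hull (see [9]). With it they do not, and several ways of combining rows have been proposed. Küçükyavuz [10] aggregates the rows of the formulation, and [9, 11] study mixing sets joined by a linking constraint.

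Zhao, Huang and Zeng [15] combine inequalities instead. They take a scenario $\theta$ and, for each row $r$ in a set $R$, a particular valid inequality for $\mathcal Q_{\{r\}}$. After scaling, it reads $\ell_r(y_r,\mathbf z)+(1-z_\theta)\ge0$, where $\ell_r$ is affine and does not involve $z_\theta$. Under a cover condition they obtain the *blending inequality*

$$\sum_{r\in R}\ell_r(y_r,\mathbf z)+(|R|-1)(1-z_\theta)\ge0, \tag{1}$$

and for two rows they give conditions under which it is facet-defining.

This raises the question of what any procedure that combines few rows can achieve. We define the *$k$-row closure*

$$\mathcal C_k=\bigcap_{|R|\le k}\operatorname{conv}(\mathcal Q_R).$$

It is described by all valid inequalities for $\mathcal Q$ that contain at most $k$ of the variables $y_r$, with no restriction on the coefficients of $\mathbf z$. Let $\gamma(p,k)$ be the least $\alpha\ge1$ such that

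$$(\mathbf y,\mathbf z)\in\mathcal C_k\ \Longrightarrow\ (\alpha\mathbf y,\mathbf z)\in\operatorname{conv}(\mathcal Q)$$

in every instance with at most $p$ violated scenarios. In this paper, we bound $\gamma(p,k)$ for all $p$ and $k$, and we determine the order of $\gamma(p,k)-1$ for $k\le(p/120)^2$.

We know of no earlier study of this quantity. For equiprobable covering problems, Ahmed and Xie [2] bound the gap of the LP relaxation by $p+1$. Dey, Molinaro and Wang [6] analyze cuts that are sparse in all variables. Sparsifiers for coverage functions and sums of norms [7, 8] are also related. They keep $\tilde O(n/\varepsilon^2)$ terms, and $\Omega(n)$ terms can be necessary even under a cardinality constraint [3]. Our bounds do not depend on $n$, have no logarithmic factors, and cover the case $k\ll p$.

Two ideas in our proofs come from work on sparsifiers. Reis and Rothvoss [14] use the fact that the volume of a Minkowski difference is convex in each weight, and Lemma 5.1 adapts this to mixing sets. Selecting terms one at a time with a potential function follows Batson, Spielman and Srivastava [4]. To work with fewer rows than scenarios, we run one potential for every subset of the scenarios and select rows that help many subsets at once.

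Section 2 states the results, and Section 3 proves the lower bounds. Sections 4, 5 and 6 prove upper bounds for small, intermediate and large $k$, respectively. Section 7 lists what remains open.

## 2 Strength of the $k$-row closure

**Theorem 2.1** *There are absolute constants $c,C>0$ such that, for all $p,k\ge1$,*

$$\gamma(p,k)\le1+C\left(\frac pk+\sqrt{\frac pk}\right).$$

*If $k\le(p/120)^2$, then also*

$$\gamma(p,k)\ge1+c\left(\frac pk+\sqrt{\frac pk}\right).$$

**Theorem 2.2** *Let $\kappa_k=k^k/(k+1)^{k+1}$. For $1\le k<p$,*

$$\kappa_kp-O\big(\sqrt{p\ln p}\big)\le\gamma(p,k)\le\kappa_kp+4\sqrt{(k+1)p},$$

*where the implied constant is absolute. The lower bound still holds when $\mathcal C_k$ is intersected with all blending inequalities (1), on any number of rows.*

We note some consequences before giving the proofs.

- A complete description of every single mixing set with knapsack leaves a worst-case factor of $(1+o(1))p/4$. A complete description of every pair of rows leaves $(1+o(1))4p/27$.

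- For $0<\varepsilon\le1$, cuts on $O(p/\varepsilon^2)$ rows approximate the convex hull within $1+\varepsilon$, however large $d$ and $n$ are. This number of rows is of optimal order when $p\ge\varepsilon^{-2}$.

- The upper bounds use the knapsack only through $\sum_iz_i\le p$. The lower bounds use equal probabilities, $0-1$ demands and the objective $\sum_ry_r$.

Exactness cannot be guaranteed with any bounded number of rows, even for $p=2$.

**Example 1** *Take equiprobable scenarios $0,\dots,k+1$, of which two can be violated. Row $r\in[1,k+1]$ has demand $1$ in scenarios $0$ and $r$, and $0$ elsewhere. The valid inequality $\sum_r(1-y_r)\le z_0$ cuts off the point $z_0=1/2$, $z_r=1-y_r=1/(2k)$. This point lies in $\mathcal C_k$. Indeed, if row $r'$ is omitted, violate each of the sets $\{r'\}$ and $\{0,r\}$, $r\ne r'$, with probability $1/(2k)$, and violate nothing otherwise.*

As in this example, we treat convex combinations as distributions. For a feasible binary vector $\mathbf z$, let $S=\{i:z_i=0\}$ be its set of enforced scenarios, and put

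$$f_r(S)=\max_{i\in S}h_{ri},\qquad f_r(\emptyset)=0.$$

For fractional $\mathbf z$, let $\mathcal M(\mathbf z)$ be the polytope of distributions on feasible sets $S$ with $\mathbb P(i\in S)=1-z_i$ for all $i$. For $\mathbf y\ge0$,

$$(\mathbf y,\mathbf z)\in\operatorname{conv}(\mathcal Q_R)\iff\text{some }\mu\in\mathcal M(\mathbf z)\text{ has }\mathbb E_\mu f_r\le y_r\ \ \forall r\in R. \tag{2}$$

## 3 Lower bounds derived from $0-1$ matrices

**Proposition 3.1** *Let $(h_{ri})$ be a $0-1$ matrix with $d\ge k$ rows and $n\le p+1$ columns. Suppose that each column has at least $\rho d$ ones, and that any $k$ rows have at least $u+1$ common zero columns, where $u\ge1$ is an integer. Then $\gamma(p,k)\ge\rho u$, even after all blending inequalities are added.*

**Proof** Take $\pi_i=1/n$ and $\tau=1-1/n$, so that $S$ is feasible exactly when it is nonempty. Then $\sum_ry_r\ge\rho d$ is valid. It suffices to show that the point $y_r=1-z_i=1/u$ lies in $\mathcal C_k$ and satisfies (1).

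Given at most $k$ rows, choose a set $U$ of $u$ common zero columns. Let $S$ contain one uniformly random element of $U$. With probability $1/u$, let it also contain every scenario outside $U$. Each scenario lies in $S$ with probability $1/u$, and $\mathbb Ef_r\le1/u$ for the given rows. By (2), the point lies in $\mathcal C_k$.

For a single row $r$ and a scenario $\theta$, we can choose $U$ to avoid $\theta$ and then delete $\theta$ from $S$. So the point stays in $\operatorname{conv}(\mathcal Q_{\{r\}})$ when $z_\theta$ is raised to $1$. Hence every $\ell_r$ in (1) is nonnegative at the point, and (1) holds. □

**Example 2** *Suppose $t=\lfloor(p+1)/(2k)\rfloor\ge2$. Take $n=2kt$ and $2k$ rows with disjoint supports of size $t$. Then $\rho=1/(2k)$ and $u=kt-1$, so*

$$\gamma(p,k)\ge\frac p{4k}-\frac12. \tag{3}$$

*For $k=1$ and $p=99$, the inequality $y_1+y_2\ge1$ is valid. All single-row and blending inequalities together allow $y_1+y_2=2/49$.*

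**Proof of the lower bound in Theorem 2.2** Let $n=d=p+1$ and $\zeta=\sqrt{\ln(4n)/(2n)}$. Set each entry to $1$ independently with probability $1/(k+1)$.

By Hoeffding's inequality, a given column has average below $1/(k+1)-\zeta$ with probability at most $1/(4n)$. For $k$ given rows, the fraction of common zero columns is below $(k/(k+1))^k-\sqrt k\,\zeta$ with probability at most $(4n)^{-k}$. By the union bound, some matrix has

$$\rho=\frac1{k+1}-\zeta,\qquad u\ge n\Big(\frac k{k+1}\Big)^k-n\sqrt k\,\zeta-1.$$

We may assume $\kappa_kn-2n\zeta-1>1$, since otherwise the claim is trivial. Then $\rho>0$, $u\ge1$ and $\rho u\ge\kappa_kn-2n\zeta-1$. Proposition 3.1 gives the result. □

Larger values of $k$ need a different construction.

**Proposition 3.2** *If $p/12\le k\le(p/120)^2$, then $\gamma(p,k)\ge1+\frac1{180}\sqrt{p/k}$.*

**Proof** Choose a power of two $m$ with $p/4<m\le p/2$, and put $\eta=\frac1{15}\sqrt{m/k}$. The assumptions give $2/\sqrt m\le\eta\le1/3$. Let $(H_{ij})_{i\in I,j\in J}$ be an $m\times m$ Hadamard matrix, with $I$ and $J$ disjoint.

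There are $4m$ equiprobable scenarios $(i,s)$, where $i\in I\cup J$ and $s=\pm1$, and at most $2m$ can be violated. There are $2m^2$ rows $(i,j,s)\in I\times J\times\{\pm1\}$. Such a row has demand $1$ in scenarios $(i,s)$ and $(j,sH_{ij})$, and $0$ elsewhere. Call it *relieved* if both scenarios are violated.

For feasible binary $\mathbf z$, put $a_i=z_{i,1}+z_{i,-1}$ and $b_i=z_{i,1}-z_{i,-1}$. Since $\sum_ia_i\le2m$ and $H$ has operator norm $\sqrt m$, the number of relieved rows is

$$\frac12\sum_{i\in I,j\in J}(a_ia_j+H_{ij}b_ib_j)\le\frac12(m^2+m^{3/2}).$$

Thus the average of the $y_r$ is at least $(3-m^{-1/2})/4$ on $\operatorname{conv}(\mathcal Q)$.

We claim that the point with all $z$-coordinates $1/2$ and all $y$-coordinates $(3-\eta)/4$ lies in $\mathcal C_k$. A set of at most $k$ rows defines a simple bipartite graph on $I\cup J$ with at most $k$ edges. Call a vertex *heavy* if its degree exceeds $2k/m$, and *light* otherwise. Fewer than $m$ vertices are heavy. We mix two distributions, both with the required marginals.

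In the first, pick one side at random and give its vertices independent uniform signs $\sigma_i$. Each vertex $j$ on the other side takes the majority of the signs $H_{ij}\sigma_i$ over its neighbors, with ties broken by a fair coin. Here $H_{ij}$ is the sign of the edge. Violate the scenario $(i,\sigma_i)$ of every vertex $i$.

If $j$ has degree $t$, each of its edges has $H_{ij}\mathbb E\sigma_i\sigma_j=\mathbb E|X|/t$, where $X$ is a sum of $t$ independent signs. By Hölder's inequality, $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt{t/3}$. After averaging over the choice of side, $H_{ij}\mathbb E\sigma_i\sigma_j$ is nonnegative on all edges. On edges with a light endpoint it is at least $\frac12\sqrt{m/(6k)}\ge3\eta$. A row is relieved with probability $(1+H_{ij}\mathbb E\sigma_i\sigma_j)/4$.

In the second, fix a set of $m$ vertices containing all heavy ones. Choose this set or its complement with equal probabilities, and violate both scenarios of each chosen vertex. A row with two heavy endpoints is relieved with probability $1/2$.

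Give the two distributions weights $1-\eta$ and $\eta$. Each given row is then relieved with probability at least

$$\min\Big\{\frac{(1-\eta)(1+3\eta)}4,\ \frac{1-\eta}4+\frac\eta2\Big\}=\frac{1+\eta}4.$$

This proves the claim. Therefore

$$\gamma(p,k)\ge\frac{3-\eta/2}{3-\eta}\ge1+\frac\eta6\ge1+\frac1{180}\sqrt{\frac pk}.\qquad□$$

The lower bound in Theorem 2.1 follows from (3) when $k\le p/12$, and from Proposition 3.2 otherwise. These lower bounds on $\gamma(p,k)$ also hold with $\tau$ arbitrarily small. To see this, append scenarios with zero demand, set their $z_i$ to $0$, and keep the number of permitted violations fixed.

## 4 Upper bound derived from sampling

We first fix notation for all three upper bounds. Let $(\mathbf y,\mathbf z)\in\mathcal C_k$, $x_i=1-z_i$ and $\mathcal M=\mathcal M(\mathbf z)$. We have $x_ih_{ri}\le y_r$. So a row with $y_r=0$ has $\mathbb E_\mu f_r=0$ for all $\mu\in\mathcal M$, and it can be deleted. Scale the remaining rows so that $y_r=1$. Then $x_ih_{ri}\le1$, and

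$$\text{for every }|R|\le k,\text{ some }\mu\in\mathcal M\text{ has }\mathbb E_\mu f_r\le1\ \ \forall r\in R. \tag{4}$$

By (2), we must bound $\alpha=\min_{\mu\in\mathcal M}\max_r\mathbb E_\mu f_r$. The minimax theorem gives a probability vector $\beta$ with

$$\sum_r\beta_r\mathbb E_\mu f_r\ge\alpha\qquad\forall\mu\in\mathcal M. \tag{5}$$

**Proof of the upper bound in Theorem 2.2** Let $\delta=\frac12\sqrt{(k+1)/p}\le\frac12$ and $N_\delta=\{i:x_i<\delta\}$. Since $\sum_iz_i\le p$, we have $|N_\delta|\le p/(1-\delta)\le p(1+2\delta)$.

Draw rows $r_1,\dots,r_k$ independently from $\beta$. Call $i\in N_\delta$ *covered* if $x_ih_{r_ji}\ge\delta$ for some $j$, and let $U$ be the set of uncovered elements of $N_\delta$. A covered scenario has $h_{ri}\le1/x_i\le h_{r_ji}/\delta$ in every row $r$. A scenario outside $N_\delta$ has $h_{ri}\le1/\delta$. Hence

$$f_r(S)\le\frac1\delta+\frac1\delta\sum_{j=1}^kf_{r_j}(S)+\sum_{i\in S\cap U}h_{ri}.$$

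Let $\rho_i$ be the total $\beta$-weight of the rows with $x_ih_{ri}\ge\delta$. Apply (4) to the sampled rows, and then (5). This gives

$$\alpha\le\frac{k+1}\delta+\sum_{i\in U}(\delta+\rho_i).$$

We have $\mathbb P(i\in U)=(1-\rho_i)^k$ for $i\in N_\delta$, and $\max_{0\le\rho\le1}\rho(1-\rho)^k=\kappa_k$. Taking expectations over the sample,

$$\alpha\le\frac{k+1}\delta+p(1+2\delta)(\kappa_k+\delta)\le\kappa_kp+4\sqrt{(k+1)p}.\qquad□$$

## 5 Upper bound derived from volume

Let $N=\{i:0<x_i<1/2\}$, so that $|N|\le2p$. Define

$$g_r=\max\{f_r-2,0\},\qquad g_v=\sum_rv_rg_r\quad(v\in\mathbb R^d).$$

Since $h_{ri}\le2$ whenever $x_i\ge1/2$, we have $g_r(S)=g_r(S\cap N)$ almost surely under every $\mu\in\mathcal M$. For $B\subseteq N$, let $G_B(\mu)\in\mathbb R^d_+$ have entries $\mathbb E_\mu g_r(S\cap B)$.

Write $w(T)=\sum_{i\in T}w_i$, and let $|v|$ be the $\ell_1$ norm of a vector. Let $\lambda$ be the measure on $\mathbb R^B$ with density $\prod_{i\in B}x_ie^{x_iw_i}$, and define

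$$W_B(v)=\{w\in\mathbb R^B:\ w(T)\le g_v(T)\ \ \forall T\subseteq B\},\qquad V_B(v)=\ln\lambda(W_B(v)).$$

The polyhedron $W_B(v)$ lies between two translates of the negative orthant, so $V_B$ is finite. Also $V_B(0)=0$. We put $V_\emptyset=0$.

**Lemma 5.1** *The function $V_B$ is concave and differentiable, with $\nabla V_B\ge0$. For $v\in\mathbb R^d$, $a,b\in\mathbb R^d_+$, $s\in\mathbb R$ and $\mu\in\mathcal M$,*

$$\exp\big(V_B(v+sb)-V_B(v)\big)\ge1+s\,b\cdot\nabla V_B(v), \tag{6}$$

$$V_B(a-b)\le\tfrac32\,a\cdot G_B(\mu)-\tfrac12\,b\cdot G_B(\mu)+|B|\ln4, \tag{7}$$

$$V_B(v/2)\ge V_B(v)-\tfrac12\,v\cdot G_B(\mu)-|B|\ln2. \tag{8}$$

**Proof** The set $\{(v,w):w\in W_B(v)\}$ is convex, and marginals of log-concave functions are log-concave [13]. So $V_B$ is concave.

Let $W=W_B(v)$. For nonempty $T\subseteq B$, let $F_T$ be the face of $W$ on which the constraint for $T$ is tight. Let $\sigma_T$ be $|T|^{-1/2}$ times the $(|B|-1)$-dimensional integral of the density over $F_T$. For each row $r$, choose $i(r)\in T$ maximizing $h_{ri}$, and put

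$$u^T=\sum_rb_r\,g_r(T)\,e_{i(r)},$$

where $e_i$ is a unit vector. Then $u^T\ge0$ and $u^T(T')\le g_b(T')$ for all $T'\subseteq B$, with equality for $T'=T$.

Let $s>0$, and consider the sets $T$ with $g_b(T)>0$. The prism $\{w'+tu^T:w'\in F_T,\ 0<t\le s\}$ lies in $W_B(v+sb)\setminus W$. Its measure is at least $s\sigma_Tg_b(T)$, because the density increases along $u^T$. These prisms overlap only in null sets. Indeed, if $w=w'+tu^T$ and $w'$ lies in no other $F_{T'}$, then $T$ is the unique maximizer of $(w(T')-g_v(T'))/g_b(T')$ among the sets considered.

Conversely, let $w\in W\setminus W_B(v-sb)$. Take the largest $t$ with $w\in W_B(v-tb)$, so that $0\le t<s$. Some constraint $T$ with $g_b(T)>0$ is tight there, and then $w+tu^T\in F_T$. Hence $W\setminus W_B(v-sb)$ is covered by the prisms $\{w'-tu^T:w'\in F_T,\ 0\le t\le s\}$. Each has measure at most $s\sigma_Tg_b(T)$.

For both signs of $s$, we have shown

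$$\lambda(W_B(v+sb))\ge\lambda(W)(1+s\,b\cdot\xi),\qquad\text{where }\ \xi_r=\frac{\sum_T\sigma_Tg_r(T)}{\lambda(W)}\ge0.$$

Taking $b=e_r$ and letting $s\to0$ from both sides shows that every supergradient of $V_B$ at $v$ equals $\xi$. So $V_B$ is differentiable with gradient $\xi$, and (6) holds.

Next, every $w\in W_B(v)$ satisfies

$$x\cdot w=\mathbb E_\mu w(S\cap B)\le v\cdot G_B(\mu). \tag{9}$$

Since $W_B(v/2)=\frac12W_B(v)$, a change of variables gives

$$\lambda(W_B(v/2))=2^{-|B|}\int_{W_B(v)}e^{-x\cdot w/2}\,d\lambda.$$

Together with (9), this proves (8).

Finally, let $v=a-b$, $w\in W_B(v)$ and $P=\{i\in B:w_i>0\}$. Then $w(S\cap P)\le g_a(S\cap B)$, so $\sum_{i\in P}x_iw_i\le a\cdot G_B(\mu)$. Using (9),

$$x\cdot w=\tfrac12\,x\cdot w+\sum_{i\in P}x_iw_i-\tfrac12\sum_{i\in B}x_i|w_i|\le\big(\tfrac32a-\tfrac12b\big)\cdot G_B(\mu)-\tfrac12\sum_{i\in B}x_i|w_i|.$$

As $\int_{\mathbb R}x_ie^{-x_i|w_i|/2}\,dw_i=4$, inequality (7) follows. □

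From now on, $B$ is a random subset of $N$ that contains each element independently with probability $q=\min\{1,k/(16p)\}$. Thus $\mathbb E|B|\le k/8$.

**Lemma 5.2** *For any row $r$, any $\mu\in\mathcal M$ and any event $\mathcal A$ of probability at least $1/2$,*

$$\mathbb E\big[\mathbf 1_{\mathcal A}\,G_B(\mu)_r\big]\ge\frac{q\,G_N(\mu)_r-1}4.$$

**Proof** For $i\in N$, let $c_i$ be $g_r(\{i\})$ times the $\mu$-probability that $i$ is the first maximizer of $h_{ri}$ in $S\cap N$. Then $0\le c_i\le x_ih_{ri}\le1$ and $\sum_{i\in N}c_i=G_N(\mu)_r$. Also $G_B(\mu)_r\ge X$, where $X=\sum_{i\in B}c_i$.

The variable $X$ has mean $m=qG_N(\mu)_r$ and variance at most $m$. Therefore

$$\mathbb E[\mathbf 1_{\mathcal A}X]\ge\frac m2-\frac12\mathbb E|X-m|\ge\frac{m-\sqrt m}2\ge\frac{m-1}4.\qquad□$$

**Theorem 5.1** *For all $p,k\ge1$, we have $\gamma(p,k)\le176+2784\,p/k$.*

**Proof** We maintain a set $R$ of rows, initially empty. For every $B\subseteq N$ we also maintain vectors $a_B,b_B\in\mathbb R^d_+$, initially zero. Call row $r$ *active at $B$* if $\partial_rV_B(a_B-b_B)>12$. Perform $k$ steps, each of one of two types.

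1. If some row $r$ is active with probability at least $1/2$, add it to $R$. Add $e_r$ to $a_B$ for each $B$ at which it is active.
2. Otherwise, for each $B$ and each row $r$ that is inactive at $B$, add $\beta_r/24$ to the $r$-th entry of $b_B$. These updates are simultaneous.

Consider the potential

$$\mathbb E\big[V_B(a_B-b_B)-\tfrac32|a_B|\big],$$

which starts at zero. By (6), a step of type 1 raises it by at least $\frac12(\ln13-\frac32)>\frac12$. A step of type 2 lowers it by at most $\ln2$.

Let $t$ be the number of steps of type 2. The final set $R$ has at most $k$ rows and does not depend on the outcome of $B$. Choose $\mu$ for it by (4). Then $a_B\cdot G_B(\mu)\le|a_B|$, and (7) gives

$$\frac12\,\mathbb E[b_B\cdot G_B(\mu)]\le\frac k8\ln4-\frac{k-t}2+t\ln2\le1.2\,t-0.3\,k.$$

The left side is nonnegative, so $t>0$. Since $t\le k$, we also get $\mathbb E[b_B\cdot G_B(\mu)]\le1.8\,t$.

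In a step of type 2, every row is inactive with probability at least $1/2$. Applying Lemma 5.2 to each row in each such step gives

$$\mathbb E[b_B\cdot G_B(\mu)]\ge\frac t{96}\big(q\,\beta\cdot G_N(\mu)-1\big).$$

Thus $\beta\cdot G_N(\mu)\le174/q$. By (5) and $f_r\le2+g_r$, we conclude that $\alpha\le2+174/q\le176+2784\,p/k$. □

## 6 Upper bound derived from volume and entropy

To obtain a factor close to $1$, we must also control $\min\{f_r,2\}$, which may depend on arbitrarily many scenarios. Let $F(\mu)\in\mathbb R^d_+$ have entries $\mathbb E_\mu\min\{f_r,2\}$, so that

$$F(\mu)_r+G_N(\mu)_r=\mathbb E_\mu f_r.$$

The next lemma combines two standard devices, entropy regularization and chaining.

**Lemma 6.1** *There is a concave differentiable function $U$ on $\mathbb R^d$ with $U(0)=0$ and $\nabla U\ge0$ such that, for all $v,v'\in\mathbb R^d$ and $\mu\in\mathcal M$,*

$$U(v)\le v\cdot F(\mu)+4p,\qquad U(v+v')\ge U(v)+v'\cdot\nabla U(v)-8|v'|^2. \tag{10}$$

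**Proof** Let $L_j=\{i:z_i>4^{-j}\}$ for $j\ge0$. Then $L_0=\emptyset$ and $|L_j|\le4^jp$. Let $\mu_j$ be the law of $S\cap L_j$ under $\mu$, and let $H_j(\mu)$ be its entropy. Since $|L_j\setminus S|\le p$, the set $S\cap L_j$ takes at most $(e4^j)^p$ values. Hence

$$0\le H(\mu):=\sum_{j\ge1}2^{-j}H_j(\mu)\le p(1+2\ln4)<4p.$$

Put $\Omega=\max_{\mathcal M}H-H$, and define

$$U(v)=\min_{\mu\in\mathcal M}\{v\cdot F(\mu)+\Omega(\mu)\}.$$

This function is concave, vanishes at $0$, and satisfies the first inequality in (10).

Fix a row $r$ and let $\phi_j(S)=\min\{f_r(S\cup L_j^c),2\}$. Then $\phi_0$ is constant, and $\phi_j=\min\{f_r,2\}$ almost surely for large $j$. The difference $\Delta_j=\phi_{j-1}-\phi_j$ lies between $0$ and $2$ and depends only on $S\cap L_j$. It vanishes if $L_{j-1}^c$ is empty, or if $S$ contains a maximizer of $h_{ri}$ over $L_{j-1}^c$. Such a maximizer has $z_i\le4^{1-j}$. So $\mathbb E\Delta_j^2\le16\cdot4^{-j}$ under every distribution in $\mathcal M$.

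For $\mu,\nu\in\mathcal M$ and $0<t<1$, let

$$\chi_j=-\frac{d^2}{dt^2}H_j\big((1-t)\mu+t\nu\big)=\sum_T\frac{(\nu_j(T)-\mu_j(T))^2}{(1-t)\mu_j(T)+t\nu_j(T)},$$

omitting terms with zero denominator. By Cauchy–Schwarz, $|\mathbb E_\nu\Delta_j-\mathbb E_\mu\Delta_j|\le4\cdot2^{-j}\sqrt{\chi_j}$. Summing over $j$ and using Cauchy–Schwarz again gives

$$D:=\|F(\nu)-F(\mu)\|_\infty\le4\Big(\sum_{j\ge1}2^{-j}\chi_j\Big)^{1/2}.$$

Thus $\Omega$ has second derivative at least $D^2/16$ along the segment from $\mu$ to $\nu$.

If $\mu$ attains $U(v)$, it follows that $v\cdot F(\nu)+\Omega(\nu)\ge U(v)+D^2/32$. Since $D^2/32-|v'|D\ge-8|v'|^2$, we obtain

$$-8|v'|^2\le U(v+v')-U(v)-v'\cdot F(\mu)\le0.$$

So $\nabla U(v)=F(\mu)\ge0$, and the second inequality in (10) holds. □

**Theorem 6.1** *If $k\ge16000\,p$, then $\gamma(p,k)\le1+253\sqrt{p/k}$.*

**Proof** Let $\bar\alpha=\min\{\alpha,2\}$. For $u=(u_0,a)\in\mathbb R_+\times\mathbb R^d_+$, put $v=a-u_0\beta$ and

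$$\psi(u)=V_N(v)+U(v)+\bar\alpha u_0-\sum_{r=1}^da_r.$$

This function is concave and differentiable, $\psi(0)=0$, and

$$\partial_0\psi+\sum_{r=1}^d\beta_r\,\partial_r\psi=\bar\alpha-1. \tag{11}$$

We will find a point at which no partial derivative is large.

First, let $0<\varepsilon\le1/2$ and $0\le s\le1/4$. We claim that, for $r\in[0,d]$,

$$\partial_r\psi(u)\ge2\varepsilon\quad\Longrightarrow\quad\psi(u+se_r)\ge\psi(u)+2\varepsilon s-12s^2. \tag{12}$$

For $r\ge1$, put $D_1=\partial_rV_N(v)$ and $D_2=\partial_rU(v)$. Both are nonnegative, and $D_1+D_2\ge1+2\varepsilon$. By (6) and (10), the increase in $\psi$ is at least

$$\ln(1+sD_1)+sD_2-8s^2-s\ \ge\ \ln\big(1+s(1+2\varepsilon)\big)-8s^2-s\ \ge\ 2\varepsilon s-10s^2.$$

For $r=0$, put $D_1=\beta\cdot\nabla V_N(v)$ and $D_2=\beta\cdot\nabla U(v)$. Now $D_1+D_2\le\bar\alpha-2\varepsilon\le2$, and the increase is at least

$$\ln(1-sD_1)-sD_2-8s^2+\bar\alpha s\ \ge\ 2\varepsilon s-12s^2.$$

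Here we used $\ln(1-t)\ge-t-t^2$ for $0\le t\le1/2$. This proves (12).

Second, suppose that $u$ has at most $k$ nonzero entries. We claim that

$$\psi(u)\le2|u|+7p,\qquad\psi(u/2)\ge\psi(u)-4p. \tag{13}$$

Choose $\mu$ by (4) for the support of $a$, so that $a\cdot(F(\mu)+G_N(\mu))\le|a|$. The first inequality follows from (7), (10) and $|N|\le2p$. For the second, (5) gives

$$\Lambda:=v\cdot\big(F(\mu)+G_N(\mu)\big)+\bar\alpha u_0-|a|\le0.$$

By concavity and (10), $U(v/2)\ge U(v)/2\ge U(v)-\frac12v\cdot F(\mu)-2p$. Adding (8) and the linear terms gives

$$\psi(u/2)\ge\psi(u)-\Lambda/2-2p\ln2-2p,$$

which proves (13).

For $R\subseteq[0,d]$ with $|R|\le k$, and for $\varepsilon>0$, define

$$M_R(\varepsilon)=\max\{\psi(u)-\varepsilon|u|:\ u\ge0,\ \operatorname{supp}u\subseteq R\}.$$

The maximum is attained, because iterating (13) shows that $\psi$ grows at most logarithmically on this domain. From (13),

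$$M_R(2)\le7p,\qquad M_R(\varepsilon)\le M_R(2\varepsilon)+4p. \tag{14}$$

Starting from $R=\emptyset$, run phases $j=1,2,\dots$ with $\varepsilon=2^{-j}$. Within a phase, let $u$ attain $M_R(\varepsilon)$. If some $\partial_r\psi(u)\ge2\varepsilon$, add $r$ to $R$ and repeat. Otherwise end the phase. By (12) with $s=\varepsilon/24$, each addition raises $M_R(\varepsilon)$ by at least $\varepsilon^2/48$.

As long as $|R|\le k$, the total increase within a phase is at most $15p$. For the first phase this follows from (14). Now suppose that a phase ends with $R$, $u$ and $\varepsilon$. Optimality gives $u\cdot\nabla\psi(u)=\varepsilon|u|$. By concavity and the stopping rule,

$$\psi(u')\le\psi(u)-\varepsilon|u|+2\varepsilon|u'|\qquad\forall u'\ge0.$$

So $M_{R'}(2\varepsilon)\le M_R(\varepsilon)$ for every $|R'|\le k$. By (14),

$$M_{R'}(\varepsilon/2)\le M_R(\varepsilon)+8p\le M_R(\varepsilon/2)+8p,$$

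which bounds the increase in the next phase.

Phase $j$ therefore makes at most $720\,p\,4^j$ additions while $|R|\le k$. Let $J\ge2$ be the largest integer with $1000\,p\,4^J\le k$. The first $J$ phases make at most $960\,p\,4^J<k$ additions in total, so all of them end before $|R|$ reaches $k$.

At the end of phase $J$, identity (11) gives $\bar\alpha<1+4\cdot2^{-J}\le2$. Hence

$$\alpha=\bar\alpha\le1+8\sqrt{1000\,p/k}\le1+253\sqrt{p/k}.\qquad□$$

Theorem 5.1 for $k<16000\,p$ and Theorem 6.1 for $k\ge16000\,p$ give the upper bound in Theorem 2.1.

## 7 Conclusion and future research

We have shown that the worst-case strength of $k$-row inequalities is governed by the ratio $p/k$ whenever $k\le(p/120)^2$. A constant-factor guarantee requires cuts on $\Omega(p)$ rows, and cuts on $O(p)$ rows provide one for all $d$, $n$ and $\pi$. Blending inequalities do not improve the leading term in Theorem 2.2.

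We have not determined the order of $\gamma(p,k)-1$ for $k\gg p^2$, or the leading constant beyond $k=o(p^{1/3})$. Our upper bounds also concern the full closure and give no efficient separation procedure. The row selection rule of Section 5 may be a starting point for deciding which rows to combine in a branch-and-cut algorithm.

## References

[1] Abdi, A., Fukasawa, R.: On the mixing set with a knapsack constraint. Math. Program. 157, 191–217 (2016)

[2] Ahmed, S., Xie, W.: Relaxations and approximations of chance constraints under finite distributions. Math. Program. 170, 43–65 (2018)

[3] Bao, Z., Cai, D., Chen, X., He, Y., Zhang, C.: Nearly optimal submodular sparsification, with and without cardinality constraints. arXiv:2606.20777 (2026)

[4] Batson, J., Spielman, D.A., Srivastava, N.: Twice-Ramanujan sparsifiers. SIAM J. Comput. 41, 1704–1721 (2012)

[5] Davarnia, D., Rahimian, H.: A unifying convexification framework for chance-constrained programs with finite support via bilinear formulations over a simplex. arXiv:2510.15861 (2025)

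[6] Dey, S.S., Molinaro, M., Wang, Q.: How good are sparse cutting-planes? arXiv:1405.1789 (2014)

[7] Jambulapati, A., Lee, J.R., Liu, Y.P., Sidford, A.: Sparsifying sums of norms. In: Proceedings of FOCS (2023)

[8] Kenneth, Y., Krauthgamer, R.: Cut sparsification and succinct representation of submodular hypergraphs. arXiv:2307.09110 (2023)

[9] Kılınç-Karzan, F., Küçükyavuz, S., Lee, D.: Joint chance-constrained programs and the intersection of mixing sets through a submodularity lens. Math. Program. 195, 283–326 (2022)

[10] Küçükyavuz, S.: On mixing sets arising in chance-constrained programming. Math. Program. 132, 31–56 (2012)

[11] Liu, X., Kılınç-Karzan, F., Küçükyavuz, S.: On intersection of two mixing sets with applications to joint chance-constrained programs. Math. Program. 175, 29–68 (2019)

[12] Luedtke, J., Ahmed, S., Nemhauser, G.: An integer programming approach for linear programs with probabilistic constraints. Math. Program. 122, 247–272 (2010)

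[13] Prékopa, A.: On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) 34, 335–343 (1973)

[14] Reis, V., Rothvoss, T.: Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147 (2026)

[15] Zhao, M., Huang, K., Zeng, B.: Strong inequalities for chance-constrained programming. Manuscript, March 11, 2015
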